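\documentclass[11pt, leqno]{article}
\usepackage{times, amsfonts, amsmath, amssymb, latexsym}

\def\Ex{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\R{\mathbb{R}}
\def\ra{\rightarrow}
\def\eps{\epsilon}
\def\lam{\lambda}
\def\KK{{\cal K}}
\def\SS{{\cal S}}
\def\TT{{\cal T}}
\def\NN{{\cal N}}
\def\LL{{\cal L}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{Optimal detection of convex signals with the average likelihood ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chan and Walther showed that a condensed average likelihood ratio detects an elevated mean on an interval at the optimal threshold, whatever the length of the interval. We extend this theorem from intervals to convex bodies of unknown location, size, orientation and shape in any dimension $d$. For $d\le 3$ the threshold keeps its univariate form $u=\sqrt{2\log N}$, where $N$ now counts orientations as well as locations. For $d\ge4$ no test attains this form: the unknown shape raises the threshold by a term of exact order $u^{(d-3)/(d+1)}$. For bodies much wider than $\log n$ pixels we identify the threshold up to $o(1)$, in every dimension, in terms of the capacity of a Gaussian channel. One condensed average likelihood ratio attains all of these thresholds. In the plane it can be evaluated in almost linear time from tables that do not depend on the data.
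\end{abstract}

\noindent\textbf{Keywords and phrases.} Average likelihood ratio, convex body, detection threshold, channel capacity, fast algorithm.

\noindent\textbf{AMS subject classification.} 62G10, 62C20, 52A20

\section{Introduction and overview of results}

The subject of this paper is the detection of a region with a shifted mean in a noisy image, when all that is known about the region is that it is convex. On the line such a region is an interval $I\subset[0,1]$. For that case Chan and Walther~(2013, Theorem~3) proved that the average likelihood ratio (ALR) over a suitably condensed set of intervals is consistent once the norm of the signal exceeds $\sqrt{2\log(1/|I|)}$ by a diverging amount. This cannot be improved, see also D\"umbgen and Spokoiny~(2001), and the statistic takes $O(n\log^2 n)$ steps on $n$ observations. They asked for a multivariate version, and expected it to depend on the entropy of the class of windows.

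The univariate theory was developed further by Rivera and Walther~(2013) and Walther and Perry~(2022). In higher dimensions, results of this precision are available for axis-parallel rectangles, see Walther~(2010), Sharpnack and Arias-Castro~(2016), who also find the limiting power of the scan, and Datta and Sen~(2021). K\"onig, Munk and Werner~(2020) calibrate multiscale scans over Vapnik--Chervonenkis classes. Convex sets do not form such a class when $d\ge2$.

The closest earlier results on richer geometries are less precise. Arias-Castro, Donoho and Huo~(2005) obtain thresholds up to a factor $1+o(1)$, with fast algorithms, for classes that include line segments and ellipsoids. Arias-Castro, Cand\`es and Durand~(2011) scan over nets and obtain size-dependent thresholds for thick clusters, again up to a factor $1+o(1)$. Huo and Ni~(2009) treat general convex sets in the plane through inscribed parallelograms, which loses a constant factor. We are not aware of a result for convex sets with the additive precision of the univariate theorem.

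The first part of the paper determines what is attainable. We attach to a convex body $K$ an explicit number $N(K)$ of essentially different placements. No test can go below $u=\sqrt{2\log N(K)}$, even if the shape is known. If the shape is unknown, the bound rises to a quantity $\psi(u)$ with $\psi(u)-u\asymp u^{(d-3)/(d+1)}$. The price of the unknown shape therefore vanishes in the plane, is of constant order in three dimensions, and diverges from four dimensions on.

The second part constructs a condensed ALR that attains these bounds. For $d\le3$ it is optimal in the sense of Chan and Walther for convex bodies of any width down to one pixel. The case $d=1$ recovers their result. In every dimension it locates the threshold to within $o(1)$ for bodies that are much wider than $\log n$ pixels. The main device is to condense the set of shapes by sampling from a least favorable prior.

Section~\ref{threshold} gives the lower bounds and Section~\ref{alr} the statistic. Section~\ref{conclusion} lists what remains open, and Section~\ref{proofs} contains the proofs. The dimension is fixed throughout. The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line, and $x\asymp y$ means $c\le x/y\le C$.

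\section{The detection threshold for convex signals} \label{threshold}

Tile $\R^d$ with cubic pixels $P_1,P_2,\ldots$ of side $h=n^{-1/d}$, the first $n$ of which make up $[0,1]^d$. The data are
$$
Y_i\ =\ \mu_n\,\frac{|K_n\cap P_i|}{|P_i|}+Z_i,\qquad i=1,\ldots,n,
$$
with independent standard normal $Z_i$. The support $K_n$ belongs to the class $\KK_n$ of convex bodies in $[0,1]^d$ that contain a ball of diameter $h$. We test $\mu_n=0$ at a fixed level $\alpha\in(0,1)$. The {\sl strength} $\lam_n$ of the signal is the Euclidean norm of the mean vector. If $d=1$ and $K_n$ is a union of pixels, this is the model of Chan and Walther, and $\lam_n=|\mu_n|\sqrt{n|K_n|}$.

By John~(1948), the ellipsoid $E$ of largest volume in a convex body $K$ satisfies $E\subset K\subset dE$. Here and below ellipsoids are dilated about their centers. With $a_1\ge\cdots\ge a_d$ the semi-axes of $E$, put
$$
N(K)\ :=\ \frac1{|K|}\prod_{i<j}\frac{a_i}{a_j},\qquad u(K)\ :=\ \sqrt{2\log N(K)},\qquad u_n:=u(K_n).
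$$
The first factor counts locations and the second counts orientations. An interval or a ball has $N(K)=1/|K|$, while a thin planar needle of fixed length has $N(K)$ of order $1/|K|^2$.

To measure the effect of the shape, let $B$ be the unit ball and let $\SS$ be the class of convex bodies $S$ with $B\subset S\subset 5dB$. Write $g_V:={\bf 1}_V/\sqrt{|V|}$ for a set $V$, and let $W$ be Gaussian white noise on $\R^d$. Define
$$
\Gamma(\theta)\ :=\ \sup_\pi\ I(S;\ \theta g_S+W),\qquad \theta\ge0,
$$
where $I$ is the mutual information when $S$ has law $\pi$, and $\pi$ ranges over the finitely supported laws on $\SS$. This capacity does not depend on $n$.

\begin{Theorem} \label{psi}
For each $u\ge0$ the equation $\psi^2-2\Gamma(\psi)=u^2$ has a unique solution $\psi=\psi(u)\ge u$. If $d\ge2$, then for large $u$
$$
\psi(u)-u\ \asymp\ u^{(d-3)/(d+1)}.
$$
If $d=1$, then $\psi(u)-u\ra0$ as $u\ra\infty$.
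\end{Theorem}

The shape has its full effect if the pixels resolve it, in the sense that
\begin{equation} \label{wide}
\frac{a_d(K_n)}{h\log n}\ \ra\ \infty .
\end{equation}
Sharpnack and Arias-Castro~(2016) impose the same condition on the sides of rectangles.

\begin{Theorem} \label{lower}
Let $K_n\in\KK_n$ have diameter at most $1/(10d)$, let $u_n\ra\infty$, and let $b\in[-\infty,\infty)$. For an arbitrary sequence of level $\alpha$ tests, let $\beta_n(K)$ be the power against the positive signal with support $K$ and strength $\lam_n$. Then
$$
\limsup_n\ \inf_K\ \beta_n(K)\ \le\ \alpha+(1-\alpha)\Phi(b)
$$
in each of the following cases:
\begin{enumerate}
\item $\lam_n-u_n\ra b$, and $K$ ranges over the members of $\KK_n$ that are congruent to $K_n$.
\item (\ref{wide}) holds, $\lam_n-\psi(u_n)\ra b$, and $K$ ranges over the members of $\KK_n$ with $E\subset K\subset5dE$ for some $E$ congruent to the John ellipsoid of $K_n$.
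\end{enumerate}
\end{Theorem}

All the bodies in part~2 have $N(K)\asymp N(K_n)$. Some bound on the diameter is needed, since a needle that spans a diagonal of the cube has no room to move. If $u_n$ stays bounded, then consistency requires $\lam_n\ra\infty$ even for a known support, by the Neyman--Pearson lemma.

The role of dimension three can be seen heuristically. If a window matches the support up to a fraction $\delta$ of its volume, then the mean of its standardized sum falls short by about $u\delta$. To match every convex shape this well takes $\exp(C\delta^{-(d-1)/2})$ windows per placement, which raises the critical value by about $\delta^{-(d-1)/2}/u$. Both losses can be kept bounded exactly when $d\le3$. The same entropy makes $d=3$ the borderline for empirical processes indexed by convex sets, see Dudley~(1982). There the central limit theorem already fails at $d=3$, whereas here the univariate threshold survives.

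\section{The condensed average likelihood ratio for convex signals} \label{alr}

We condense placements and shapes separately. For $s=(s_1,\ldots,s_d)$ with $s_1\ge\cdots\ge s_d>0$ put
$$
D_s:={\rm diag}(s),\qquad N_s:=\prod_i s_i^{-1}\prod_{i<j}\frac{s_i}{s_j}=\prod_i s_i^{d-2i},\qquad v_s:=\sqrt{\max(4,\,2\log N_s)},
$$
and $\theta_s:=\psi(v_s)$. Call $s$ a {\sl scale} if all $s_i$ are powers of two in $[h/(8d),\sqrt d\,]$. Give the scales weights $w_s$ that are proportional to $v_s^{-2(d+1)}$ and sum to one. For each scale, Section~\ref{proofs} constructs the following objects, none of which depends on the data.

\begin{itemize}
\item A set $\TT_s$ of at most $CN_s$ {\sl frames}. These are maps $T=\sigma D_s$ with $\sigma$ a rigid motion. Every $K\in\KK_n$ equals $TS$ for some $S\in\SS$ and some frame $T$ whose scale has $N_s\asymp N(K)$.
\item A {\sl net} $\NN_s\subset\SS$ that approximates each $g_S$, $S\in\SS$, to within $c_1v_s^{-2/(d+1)}$ in $L^2$, where $c_1$ is a small constant.
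\item A {\sl list} $\LL_s$ of $\exp(o(v_s^2))$ shapes, sampled from a prior that nearly attains $\Gamma(\theta_s)$.
\item For each frame $T$ and $S\in\SS$, a {\sl window} $V(T,S)\subset TS$ over which the data can be summed quickly, with
\begin{equation} \label{inner}
|TS\setminus V(T,S)|\ \le\ C\,|TS|/\log^2n .
\end{equation}
\end{itemize}

Let $e_V=(e_{V,i})_{i\ge1}$ be the unit vector proportional to $(|V\cap P_i|)_{i\ge1}$. The likelihood ratio for the mean $\pm\theta e_V$ with a random sign is
$$
L_\theta(V)\ :=\ \cosh\Bigl(\theta\sum_{i\le n}e_{V,i}Y_i\Bigr)\exp\Bigl(-\frac{\theta^2}2\sum_{i\le n}e_{V,i}^2\Bigr).
$$
For $T\in\TT_s$ put
$$
\bar L_T\ :=\ \frac1{2\,\#\NN_s}\sum_{S\in\NN_s}L_{\theta_s}(V(T,S))+\frac1{2\,\#\LL_s}\sum_{S\in\LL_s}L_{\theta_s}(V(T,S)).
$$
The {\sl condensed ALR} is
$$
A_n\ :=\ \sum_s\frac{w_s}{\#\TT_s}\sum_{T\in\TT_s}\bar L_T .
$$
Its null expectation is one. So the test that rejects when $A_n\ge1/\alpha$ has level $\alpha$, and no critical value has to be simulated.

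\begin{Theorem} \label{main}
Let $K_n\in\KK_n$ and $\kappa:=\lfloor(d+1)^2/4\rfloor/d$.
\begin{enumerate}
\item There is a constant $C_d$ such that the power tends to one if
$$
\lam_n\ \ge\ u_n+C_d(1+u_n)^{(d-3)/(d+1)}+b_n,\qquad b_n\ra\infty .
$$
In particular, for $d\le3$ it suffices that $\lam_n-\sqrt{2\log N(K_n)}\ra\infty$.
\item Suppose that $d\le2$ or that (\ref{wide}) holds. If $\lam_n-\psi(u_n)\ra\infty$, then the power tends to one. If $u_n\ra\infty$ and $\lam_n-\psi(u_n)\ra b\in\R$, then the power is at least $\Phi(b)-o(1)$.
\item Given tables that do not depend on the data, $A_n$ can be evaluated in $n^{\kappa+o(1)}$ operations. A pruned version of the test has level $\alpha$, satisfies parts 1 and 2, and takes $O(n^\kappa\log^Cn)$ operations. For $d=1$ the logarithmic factor can be dropped.
\end{enumerate}
\end{Theorem}

For $d\le3$, part~1 matches the first bound of Theorem~\ref{lower}, so the ALR has the same threshold as a test that knows the size and the shape of the support. Part~2 matches the second bound in every dimension. Since it holds for every $\alpha>0$, it also shows that the smallest sum of the size and the worst-case type~II error converges to $\Phi(-b)$ in the setting of that bound.

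The exponent $\kappa$ equals $1$ for $d\le2$ and $4/3$ for $d=3$. In general $n^\kappa$ is the order of the largest value of $N(K)$, which for $d=3$ is attained by needles. If only supports with $a_1/a_d\le n^{o(1)}$ are of interest, then the other scales can be omitted and the cost is $n^{1+o(1)}$ in every dimension.

The lists $\LL_s$ and the function $\psi$ are not explicit, but they are needed only for part~2 with $d\ge3$. All other claims hold, with the same proof, if one averages over the nets alone and takes $\theta_s=v_s$.

\section{Conclusion} \label{conclusion}

The optimality of the condensed ALR extends from intervals to convex bodies. Up to dimension three the threshold only has to be adjusted for orientation. In higher dimensions the shape adds a diverging term, and averaging over a sample from a least favorable prior attains the resulting threshold.

Some questions remain. For bodies that violate (\ref{wide}) we do not obtain the limiting power when $d=3$, and for $d\ge4$ we only place the threshold between $u$ and $u+Cu^{(d-3)/(d+1)}$. We have found the order of $\Gamma(\theta)$ but not its leading constant. The operation counts exclude the preparation of the tables, and the constants in the construction are too large for direct practical use.

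\section{Proofs} \label{proofs}

For $f\in L^2(\R^d)$, the observation $X=f+W$ is the process $X(g)=\langle f,g\rangle+W(g)$. We identify sequences with functions through the orthonormal system $\sqrt n\,{\bf 1}_{P_i}$, $i\ge1$, and write $\Pi$ for the projection onto its closed span. Then $e_V=\Pi g_V/\|\Pi g_V\|$. For $\mu_n\ge0$ the data are the first $n$ coordinates of $\lam_ne_{K_n}+W$. An invertible affine map $T$ induces an isometry of $L^2$ that sends $g_S$ to $g_{TS}$ and preserves the law of $W$. We often use
\begin{equation} \label{unit}
\Bigl\|\frac x{\|x\|}-\frac y{\|y\|}\Bigr\|\ \le\ \frac{2\|x-y\|}{\|x\|}.
\end{equation}

Bronshtein~(1976) proved that for $d\ge2$ the convex subsets of a fixed ball have a $\delta$-net in the Hausdorff metric with at most $\exp(C\delta^{-(d-1)/2})$ elements. On $\SS$, the quantity $\|g_S-g_{S'}\|^2\le C|S\triangle S'|$ is at most $C$ times the Hausdorff distance. Hence for all $d\ge1$ and $\eps\in(0,1]$, the set $\{g_S:S\in\SS\}$ contains an $\eps$-net of log-cardinality at most
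$$
H(\eps)\ :=\ C\bigl(\eps^{-(d-1)}+\log(1/\eps)\bigr).
$$
All nets of shapes are chosen with this size. Put $\gamma:=2(d-1)/(d+1)<2$, so that $\gamma-1=(d-3)/(d+1)$.

\begin{Lemma} \label{pixel}
Let the convex body $V$ contain a ball of radius $r$, and put $\tau=\sqrt d\,h/r$. Then every pixel that meets $V$ lies in the dilate of $V$ by $1+\tau$ about the center of the ball, and
$$
\|\Pi g_V\|^2\ge(1+\tau)^{-d},\qquad \|g_V-\Pi g_V\|^2\le d\tau .
$$
\end{Lemma}

{\bf Proof of Lemma~\ref{pixel}:} With the center as origin, $V+\sqrt d\,hB\subset(1+\tau)V$. So $\Pi g_V$ has integral $\sqrt{|V|}$ and is supported on a set of volume $(1+\tau)^d|V|$. The first inequality follows from Cauchy--Schwarz, and the second from Pythagoras. \hfill$\Box$
\bigskip

A rigid motion is a map $\sigma x=Rx+t$ with $R\in SO(d)$. Let $U_s(\eps)$ be the set of motions for which the affine map $D_s^{-1}\sigma D_s:x\mapsto Mx+z$ has $\|M-{\rm Id}\|\le\eps$ and $|z|\le\eps$.

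\begin{Lemma} \label{motions}
Let $C\ge s_1\ge\cdots\ge s_d>0$ and $\eps\in(0,1)$.
\begin{enumerate}
\item There are at most $C\eps^{-C}N_s$ motions $\sigma_k$, with bounded translation parts, such that every motion with $|t|\le C$ lies in some $\sigma_kU_s(\eps)$.
\item Let $E=D_sB$. There are at least $c\,\eps^{C}N_s$ motions $\sigma_k$ with translation parts in $[\frac14,\frac34]^d$ such that $|\sigma_kE\cap\sigma_lE|\le\eps|E|$ for $k\ne l$.
\end{enumerate}
\end{Lemma}

{\bf Proof of Lemma~\ref{motions}:} Let $\nu$ be the invariant measure on motions, the product of Lebesgue measure and the Haar probability on $SO(d)$. We claim that for $\eps\le\eps_0$, a small constant,
\begin{equation} \label{haar}
c\,\eps^{d(d+1)/2}/N_s\ \le\ \nu(U_s(\eps))\ \le\ C/N_s .
\end{equation}
The condition on $z=D_s^{-1}t$ contributes the factor $\eps^d|B|\prod s_i$. Near the identity the entries $R_{ji}$, $j>i$, are smooth coordinates on $SO(d)$, and in these the Haar density is bounded above and below. Note that $M_{ji}=R_{ji}s_i/s_j$.

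If $\|M-{\rm Id}\|\le\eps$, then $R_{ii}\ge1-\eps$ for all $i$. So $R$ lies in the coordinate neighborhood, and $|R_{ji}|\le\eps s_j/s_i$ for $j>i$. This gives the upper bound. Conversely, let $R$ in that neighborhood have $|R_{ji}|\le c'\eps s_j/s_i$ for all $j>i$. Then $\|R-{\rm Id}\|\le Cc'\eps$. Since $s_i/s_j\le1$ for $j\le i$, all entries of $M-{\rm Id}$ are bounded by $Cc'\eps$. For small $c'$ this gives the lower bound.

For part~1 we may assume $\eps\le\eps_0$. Take a maximal family of motions with $|t|\le C$ for which the sets $\sigma_kU_s(\eps/4)$ are disjoint. These sets lie in a set of bounded measure, so (\ref{haar}) bounds their number. By maximality, every motion with $|t|\le C$ lies in some $\sigma_kU_s(\eps/4)U_s(\eps/4)^{-1}\subset\sigma_kU_s(\eps)$.

For part~2, let $G$ be the set of $\sigma$ with $|E\cap\sigma E|>\eps|E|$, that is, $|B\cap(MB+z)|>\eps|B|$. The ellipsoid $MB+z$ lies in a slab of width $2/\|M^{-1}\|$, so $\|M^{-1}\|\le C/\eps$ on $G$. As $\det M=1$, we also get $\|M\|\le(C/\eps)^{d-1}$, and $|z|\le1+\|M\|$.

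Split these pairs $(M,z)$ into at most $C\eps^{-C}$ classes of diameter at most $c'\eps$. For two pairs in one class, $M_1^{-1}(M_2-M_1)$ and $M_1^{-1}(z_2-z_1)$ have norm at most $\eps_0$ if $c'$ is small. So each class lies in a left translate of $U_s(\eps_0)$, and $\nu(G)\le C\eps^{-C}/N_s$. Now choose motions with $t\in[\frac14,\frac34]^d$ one at a time, each outside the sets $\sigma_kG$ of its predecessors. This is possible at least $2^{-d}/\nu(G)$ times. \hfill$\Box$
\bigskip

{\bf Proof of Theorem~\ref{psi}:} For the upper bound on $\Gamma$ we use the argument of Yang and Barron~(1999). Let $\Pr_S$ be the law of $\theta g_S+W$, and let $\bar\Pr$ be the uniform mixture of these laws over an $\eps$-net. For any prior, the mutual information is at most $\sup_S{\rm KL}(\Pr_S\,\|\,\bar\Pr)\le H(\eps)+\theta^2\eps^2/2$. The choice $\eps=\theta^{-2/(d+1)}$ gives
\begin{equation} \label{cap}
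\Gamma(\theta)\ \le\ C(\theta^\gamma+\log\theta),\qquad\theta\ge1 .
\end{equation}

For the lower bound let $d\ge2$ and $k=\lceil\theta^\gamma\rceil$. As in Dudley~(1974), take $2k$ disjoint congruent caps of $2B$ with angular radius $ck^{-1/(d-1)}$. They do not meet $B$, and each has volume $\asymp k^{-(d+1)/(d-1)}\asymp\theta^{-2}$. Group them into $k$ pairs and remove one cap of each pair, chosen by independent fair coins. The resulting bodies lie in $\SS$ and have equal volume. So the observation splits into $k$ independent binary Gaussian channels and a part that carries no information. In each channel the two means are at distance $\asymp1$. Hence $\Gamma(\theta)\ge c\theta^\gamma$ for $\theta\ge1$.

Next fix a prior and let $\bar g$ be the posterior mean of $g_S$. By Guo, Shamai and Verd\'u~(2005), the derivative of the mutual information with respect to $\theta^2/2$ is the mean squared error $1-\Ex\|\bar g\|^2$. This error is nonincreasing in $\theta$, and is therefore at most $2\Gamma(\theta)/\theta^2$. It is also at most $1-c_0$ with $c_0=(5d)^{-d}$, because $\langle g_S,g_{S'}\rangle\ge c_0$ on $\SS$. Put $J(\theta):=\theta^2/2-\Gamma(\theta)$. Integrating and taking the supremum over priors, we get for $0<\theta<\theta'$
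\begin{equation} \label{slope}
\max\Bigl(c_0,\ 1-\frac{2\Gamma(\theta)}{\theta^2}\Bigr)\ \le\ \frac{J(\theta')-J(\theta)}{(\theta'^2-\theta^2)/2}\ \le\ 1,
\end{equation}
and likewise $c_0\theta^2/2\le J(\theta)\le\theta^2/2$. So $J$ is a continuous increasing bijection of $[0,\infty)$. The equation $J(\psi)=u^2/2$ thus has a unique solution, and $u\le\psi\le Cu$. The remaining claims follow from $\psi-u=2\Gamma(\psi)/(\psi+u)$. \hfill$\Box$
\bigskip

The next lemma describes the log likelihood ratio of a least favorable prior. Its first part is the equalizing property of a capacity-achieving input, see Gallager~(1968). The same property underlies the growth-optimal tests of Gr\"unwald, de Heide and Koolen~(2024).

\begin{Lemma} \label{prior}
For each $\theta\ge2$ there is a finitely supported law $\pi_\theta$ on $\SS$ such that
$$
F(X):=\log\sum_{S'}\pi_\theta(S')\exp\bigl(\theta X(g_{S'})-\theta^2/2\bigr)
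$$
has the following properties for $X=\theta g_S+W$. The limits are for $\theta\ra\infty$ and are uniform in $S\in\SS$.
\begin{enumerate}
\item $\Ex F(X)\ge J(\theta)-1$. If $\pi_\theta(S)>0$, then also $\Ex F(X)\le J(\theta)+1$.
\item $F(X)=\Ex F(X)+\theta W(g_S)+o_p(\theta)$.
\item The posterior $p_X$ for the prior $\pi_\theta$ satisfies $\Ex\,{\rm KL}(p_X\|\pi_\theta)=o(\theta^2)$.
\end{enumerate}
\end{Lemma}

{\bf Proof of Lemma~\ref{prior}:} Take a finite set $\SS'\subset\SS$ that contains a $\theta^{-2}$-net and carries a prior with information at least $\Gamma(\theta)-1$. For a prior $\pi$, the information equals $\theta^2/2-\Ex_0\Lambda_\pi\log\Lambda_\pi$, where $\Lambda_\pi$ is the likelihood ratio of the mixture with respect to pure noise. Let $\pi_\theta$ minimize $\Ex_0\Lambda_\pi\log\Lambda_\pi$ among laws on $\SS'$. The minimum $J'$ lies in $[J(\theta),J(\theta)+1]$.

The derivative at $\pi_\theta$ in the direction of the point mass at $S\in\SS'$ is $\Ex F(\theta g_S+W)-J'$. It is nonnegative and its $\pi_\theta$-average is zero, so it vanishes on the support of $\pi_\theta$. Since
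\begin{equation} \label{lip}
|F(X+f)-F(X)|\ \le\ \theta\|f\|,
\end{equation}
passing from the net to a general $S$ costs at most $1$. This proves part~1.

Now let $S^\circ$ be the element nearest to $S$ in an $\eps$-net with $\eps=\theta^{-2/(d+1)}$. Then
$$
F(W)+\frac{\theta^2}2\ \le\ \theta\max_S W(g_{S^\circ})+\log\sum_S\pi_\theta(S)\exp\bigl(\theta W(g_S-g_{S^\circ})\bigr).
$$
By the Gaussian maximal inequality and Jensen's inequality, the right side has expectation at most $\theta\sqrt{2H(\eps)}+\theta^2\eps^2/2=o(\theta^2)$.

The function $F$ is convex with gradient $\theta\bar g$, where $\bar g=\sum_{S'}p_X(S')g_{S'}$ has norm at most one. So part~1 and (\ref{cap}) give
$$
\theta^2\,\Ex\langle\bar g,g_S\rangle\ \ge\ \Ex F(X)-\Ex F(W)\ \ge\ \theta^2(1-o(1)).
$$
Hence $\Ex\|\bar g-g_S\|^2\ra0$. The Gaussian Poincar\'e inequality bounds the variance of $F(X)-\theta W(g_S)$ by $\theta^2\Ex\|\bar g-g_S\|^2$, which proves part~2.

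Finally,
$$
{\rm KL}(p_X\|\pi_\theta)\ =\ \theta^2\langle\bar g,g_S\rangle+\theta\sum_{S'}p_X(S')W(g_{S'})-\frac{\theta^2}2-F(X).
$$
By Gaussian integration by parts, the second term has expectation $\theta^2\Ex(1-\|\bar g\|^2)=o(\theta^2)$. The other three terms together have expectation at most $\Gamma(\theta)+1$. Part~3 follows. \hfill$\Box$
\bigskip

{\bf Proof of Theorem~\ref{lower}:} We use the truncated second moment method, see Ingster and Suslina~(2003). Replacing $Y$ by $\rho Y+\sqrt{1-\rho^2}Z'$, with independent noise $Z'$, multiplies the strength by $\rho$. So the best attainable power is nondecreasing in the strength, and we may assume that $b$ is finite. Write $u=u_n$ and $\lam=\lam_n$.

Move $K_n$ so that its John ellipsoid is $E=D_aB$. Apply part~2 of Lemma~\ref{motions} with $\eps=u^{-3}$ to $C_1E$, where $C_1$ is a large constant. After discarding surplus motions we have $\sigma_1,\ldots,\sigma_m$ with $\log m=u^2/2+O(\log u)$.

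For part~1, let $\Pi_i$ be the point mass at the unit vector $e_{\sigma_iK_n}$. For part~2, let $\Pi_i$ be the law of $g_K$ for $K=\sigma_iD_aS$, where $S$ has the law $\pi_\lam$ of Lemma~\ref{prior}. The bound on the diameter puts all these bodies in $[0,1]^d$. In part~2 the mean of the data should be $\lam e_K$ rather than $\lam\Pi g_K$. By Lemma~\ref{pixel}, (\ref{wide}) and $\lam^2=O(\log n)$, these two vectors differ by $o(1)$ in norm, which changes the power by $o(1)$. In both parts it is therefore enough to bound the average power of tests based on $X=\lam g+W$, where $g$ has law $m^{-1}\sum_i\Pi_i$.

Each $g$ in the support of $\Pi_i$ satisfies $0\le g\le C|E|^{-1/2}{\bf 1}_{\sigma_i(C_1E)}$. In part~1 this follows from Lemma~\ref{pixel}. Hence
\begin{equation} \label{orth}
0\le\langle g,g'\rangle\le Cu^{-3}\qquad\mbox{for }g\in{\rm supp}\,\Pi_i,\ g'\in{\rm supp}\,\Pi_j,\ i\ne j .
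\end{equation}
Let $F_i(X):=\log\int\exp(\lam X(g)-\lam^2/2)\,d\Pi_i(g)$. Uniformly in $i$ and $g\in{\rm supp}\,\Pi_i$,
\begin{equation} \label{expand}
F_i(\lam g+W)\ =\ u^2/2+u\bigl(b+W(g)+o_p(1)\bigr).
\end{equation}
In part~1 this is immediate. In part~2 it follows from Lemma~\ref{prior}, since (\ref{cap}) and (\ref{slope}) give $J(\lam)=u^2/2+u(b+o(1))$.

Put $x:=\log(m/u)$, $\Lambda_i:=e^{F_i}1(F_i\le x)$ and $p:=\Phi(-b)$. A change of measure and (\ref{expand}) give $\Ex_0\Lambda_i\ra p$, and clearly $\Ex_0\Lambda_i^2\le m/u$. For $i\ne j$, a change of measure gives
$$
\Ex_0\Lambda_i\Lambda_j=\iint e^{\lam^2\langle g,g'\rangle}\,\Pr\Bigl(\max_{l\in\{i,j\}}F_l(\lam g+\lam g'+W)\le x\Bigr)\,d\Pi_i(g)\,d\Pi_j(g').
$$
All inner products involved are nonnegative. So this event implies both $F_i(\lam g+W)\le x$ and $F_j(\lam g'+W)\le x$. By (\ref{orth}) and (\ref{expand}), $\Ex_0\Lambda_i\Lambda_j\le p^2+o(1)$ uniformly.

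It follows that $\bar\Lambda:=m^{-1}\sum_i\Lambda_i\ra p$ in $L^2(\Pr_0)$. The average type~II error of a level $\alpha$ test $\phi$ is thus at least $\Ex_0(1-\phi)\bar\Lambda\ge(1-\alpha)p-o(1)$. \hfill$\Box$
\bigskip

The support of $\pi_\theta$ may be too large for computation, so we subsample it. That the required sample size is governed by the divergence of the posterior from the prior is familiar from importance sampling, see Chatterjee and Diaconis~(2018). Here one sample has to serve all shapes at once.

\begin{Lemma} \label{list}
For each $\theta\ge2$ there is a list of $\exp(o(\theta^2))$ shapes in $\SS$ with the following property. Define $\hat F$ like $F$, with the uniform law on the list in place of $\pi_\theta$. Then, as $\theta\ra\infty$, uniformly in $S\in\SS$ and in bounded $b$,
$$
\hat F\bigl((\theta+b)g_S+W\bigr)\ \ge\ J(\theta)+\theta\bigl(b+W(g_S)\bigr)-o_p(\theta).
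$$
\end{Lemma}

{\bf Proof of Lemma~\ref{list}:} Let $k:=1+\sup_S\Ex\,{\rm KL}(p_X\|\pi_\theta)$ and $\xi:=\theta\sqrt k$. By Lemma~\ref{prior}, $\theta\le\xi=o(\theta^2)$ and $k/\xi\ra0$. Its proof also shows that $\xi$ is bounded for bounded $\theta$. By Markov's inequality, the event
$$
{\cal E}:=\{X:\ 1+{\rm KL}(p_X\|\pi_\theta)\le\xi/2\}
$$
satisfies $\inf_S\Pr_S({\cal E})\ra1$.

Fix $X\in{\cal E}$ and put $\rho:=p_X/\pi_\theta$. The negative part of $\log\rho$ has posterior mean at most $1/e$, so its positive part has posterior mean at most $\xi/2$. Hence $\rho\,1(\rho\le e^\xi)$ has mean at least $1/2$ under $\pi_\theta$. Draw $\lceil e^{2\xi}\rceil$ shapes independently from $\pi_\theta$. By the multiplicative Chernoff bound, the sample average of $\rho\,1(\rho\le e^\xi)$ is below $1/4$ with probability at most $\exp(-e^\xi/16)$. Otherwise $\hat F(X)\ge F(X)-\log4$.

By Fubini's theorem, the sum of $\Pr_S({\cal E},\ \hat F<F-\log4)$ over $S$ in a $\theta^{-2}$-net has expectation at most $\exp(H(\theta^{-2})-e^\theta/16)$, which tends to zero. Fix a sample for which the sum does not exceed its expectation. Both $F$ and $\hat F$ satisfy (\ref{lip}), so $\Pr_S(\hat F\ge F-4)\ra1$ uniformly over all of $\SS$.

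With Lemma~\ref{prior} this gives the claim for $b=0$. The claim for bounded $b$ follows on replacing $W$ by $W+bg_S$, whose law is contiguous to that of $W$. \hfill$\Box$
\bigskip

{\bf Proof of Theorem~\ref{main}:} We first complete the construction. Let $\LL_s$ be the list of Lemma~\ref{list} for $\theta=\theta_s$.

{\sl Frames.} Let $\TT_s$ consist of the maps $\sigma_kD_s$ from part~1 of Lemma~\ref{motions} with $\eps=1/8$. Let $K\in\KK_n$ have John ellipsoid $\sigma D_aB$, so that $h/(2d)\le a_i\le\sqrt d/2$. Choose the scale $s$ with $2s_i\le a_i<4s_i$. Then $N_s\asymp N(K)$, and $2B\subset(\sigma D_s)^{-1}K\subset4dB$. If $\sigma\in\sigma_kU_s(1/8)$, then $T=\sigma_kD_s$ satisfies $B\subset T^{-1}K\subset5dB$, as required.

With $\ell_s:=\log(e\sqrt d/s_d)$, at most $C\ell_s^{d-1}$ scales share a given value of $s_d$. Also $N_s\ge c/s_d$, so $v_s^2\ge c\ell_s$. Hence $\sum_sv_s^{-2(d+1)}\le C$, and
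\begin{equation} \label{weight}
\log(\#\TT_s/w_s)\ \le\ v_s^2/2+C\log v_s .
\end{equation}
Since $\sum_{i>d/2}(2i-d)=d\kappa$, any ordered vector $s$ with entries in $[\delta,C]$ has
\begin{equation} \label{maxN}
N_s\ \le\ C\delta^{-d\kappa}.
\end{equation}
In particular every scale has $N_s\le Cn^\kappa$ and $v_s^2\le C\log n$.

{\sl Windows.} If $d=1$ or $n$ is small, take $V(T,S)=TS$. Otherwise we use recursive halving, as in the fast Radon transform of Brady~(1998) and the algorithms of Arias-Castro, Donoho and Huo~(2005). Put $\eps=(\log n)^{-3}$. A {\sl standard box} is a set $\sigma_kD_r[-1,1]^d$, where $r_1\ge\cdots\ge r_d$ are powers of $1-\eps$ and $\sigma_k$ comes from part~1 of Lemma~\ref{motions} for $r$ and $\eps$.

If $\sigma\in\sigma_kU_r(\eps)$, then this standard box lies in $\sigma D_r[-1-C\eps,1+C\eps]^d$. So every rectangular box in the bounded region under consideration contains a standard box whose sides are at least $1-C\eps$ times its own. We call the passage to such a box {\sl rounding}.

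For a standard box $Q$ define $Q^*\subset Q$ recursively. If all sides are at most $h$, let $Q^*=Q$. Otherwise bisect the longest side, round the two halves to $Q_1$ and $Q_2$, and let $Q^*=Q_1^*\cup Q_2^*$. The recursion has depth at most $C\log n$, so $|Q\setminus Q^*|\le C\eps|Q|\log n$.

Given $T$ and $S$, take the cubes of the grid of mesh $\eps$ that lie in $S$. There are at most $C\eps^{-d}$ of them, and they cover $(1-\sqrt d\,\eps)S$. Their images under $T$ are rectangular boxes. Round each image to a standard box $Q$, and let $V(T,S)$ be the union of the sets $Q^*$. All these unions are disjoint up to null sets, and (\ref{inner}) holds.

{\sl A reduction for parts 1 and 2.} By symmetry let $\mu_n>0$. Write $K=K_n=TS$ with $T\in\TT_s$ as above, and abbreviate $\lam=\lam_n$, $u=u_n$, $v=v_s$, $\theta=\theta_s$. Then $|v^2-u^2|\le C$. With $\Delta:=v^{\gamma-1}+v^{-1}\log v$, (\ref{cap}) gives
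\begin{equation} \label{theta}
2\ \le\ v\ \le\ \theta\ \le\ u+C\Delta .
\end{equation}

Windows may reach outside $[0,1]^d$. Let $\bar L_T^+$ be defined like $\bar L_T$, but from all coordinates of $X=\lam e_K+W$. The unobserved coordinates are pure noise, so $\bar L_T=\Ex(\bar L_T^+|Y)$ and $\Pr(\bar L_T^+>e^x\bar L_T)\le e^{-x}$. By (\ref{weight}),
\begin{equation} \label{reduce}
\log A_n\ \ge\ \log\frac{w_s\bar L_T}{\#\TT_s}\ \ge\ \log\bar L_T^+-\frac{v^2}2-C\log v-O_p(1).
\end{equation}

{\sl Part 1.} Put $\delta:=v^{-2/(d+1)}\le1$. Take $S'\in\NN_s$ nearest to $S$, and let $V=V(T,S')$. Since $\delta\ge c(\log n)^{-1/2}$, (\ref{inner}) gives $\|g_K-g_V\|\le2c_1\delta$ for large $n$. Lemma~\ref{pixel} gives $\|\Pi g_K\|\ge c$. So by (\ref{unit}), $\|e_K-e_V\|\le\delta$ if $c_1$ is small enough. Thus $X(e_V)\ge\lam(1-\delta^2/2)+W(e_V)$.

Keep only the term of $V$ in $\bar L_T^+$ and use $\cosh z\ge e^z/2$. We have $H(c_1\delta)\le Cv\Delta$ and $u\delta^2\le C\Delta$. So (\ref{theta}) and (\ref{reduce}) yield
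\begin{equation} \label{netbound}
\frac{\log A_n}\theta\ \ge\ (\lam-u)(1-\delta^2/2)+W(e_V)-C\Delta-O_p(1/\theta).
\end{equation}
As $\Delta\le C(1+u)^{\gamma-1}+1$, the right side tends to infinity in probability under the condition of part~1, provided $C_d$ is large.

{\sl Part 2.} Along subsequences on which $u$ is bounded the claim follows from part~1, so let $u\ra\infty$. If $d\le2$, then $\delta$, $\Delta$ and $\psi(u)-u$ all tend to zero, and (\ref{netbound}) gives the claim.

Now assume (\ref{wide}) and $\lam-\psi(u)\ra b\in\R$. By (\ref{slope}), $\psi(v)-\psi(u)\ra0$, so $\lam-\theta\ra b$. For every $S'\in\SS$ the body $TS'$ contains a ball of radius $s_d$. Lemma~\ref{pixel}, (\ref{inner}) and (\ref{unit}) show that $\|e_{V(T,S')}-g_{TS'}\|$ and $\|e_K-g_K\|$ are at most $\eta$, where
$$
\eta^2\ :=\ C\bigl(h/s_d+(\log n)^{-2}\bigr)\ =\ o(1/\log n).
$$
Since $\lam^2$ and $\log\#\LL_s$ are $O(\log n)$, the Gaussian maximal inequality gives
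$$
\max_{S'\in\LL_s}\bigl|X(e_{V(T,S')})-(\lam g_K+W)(g_{TS'})\bigr|\ \le\ 2\lam\eta+\eta\,O_p\bigl(\sqrt{\log(2\#\LL_s)}\bigr)\ =\ o_p(1).
$$
Apply Lemma~\ref{list} through the isometry induced by $T$, and recall that $J(\theta)=v^2/2$. We get
$$
\log\bar L_T^+\ \ge\ v^2/2+\theta\bigl(b+W(g_K)\bigr)-o_p(\theta).
$$
By (\ref{reduce}), $\theta^{-1}\log A_n\ge b+W(g_K)-o_p(1)$, so the power is at least $\Phi(b)-o(1)$.

This argument used only the terms $e^z/2$ of the hyperbolic cosines, and for fixed noise these are nondecreasing in $\lam$. So if $\lam-\psi(u)\ra\infty$, then the bound holds for every $b$, and the power tends to one.

{\sl Part 3.} The tables hold the structure of the recursion, the overlaps of the terminal boxes with the pixels, and the normalizing constants. What remains to be computed are the sums $\sum_{i\le n}|V\cap P_i|Y_i$. For $d=1$ each takes $O(1)$ operations after the cumulative sums of the data have been formed.

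For $d\ge2$, every box reached in the recursion has sides in $[c\eps h,C]$, because $(1-C\eps)^{C\log n}\ge1/2$. By Lemma~\ref{motions} and (\ref{maxN}), there are $O(n^\kappa\log^Cn)$ such standard boxes. Compute the sums over the sets $Q^*$ in order of increasing volume of $Q$. A terminal box meets $O(1)$ pixels, and every other box takes one addition. After that each window takes $O(\log^Cn)$ additions. There are $O(n^\kappa\log^Cn)$ frames with $n^{o(1)}$ shapes each, which proves the first claim.

Bisecting the longest side cannot raise an aspect ratio above the larger of $2$ and its previous value. So if only scales with $s_1/s_d\le n^{o(1)}$ are used, then all boxes have $N_r\le n^{1+o(1)}$, and the cost is $n^{1+o(1)}$ as stated in Section~\ref{alr}.

For the pruned test, retain a frame $T\in\TT_s$ only if $|\sum_{i\le n}e_{V_0,i}Y_i|\ge c_2v_s$, where $V_0=V(T,B)$. Under the null hypothesis this has probability at most $\exp(-c_2^2v_s^2/2)$, while the frame carries at most $C\exp(c_2^2v_s^2/2)$ shapes. So the expected number of windows in retained frames is at most $M_0:=C\sum_s\#\TT_s$. Reject if this number exceeds $2M_0/\alpha$. Otherwise reject if the retained terms of $A_n$ sum to at least $2/\alpha$. By Markov's inequality the level is at most $\alpha$. The cost is $O(n^\kappa\log^Cn)$, and it is $O(n)$ for $d=1$.

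The power bounds above used only the frame with $K=TS$, so it remains to show that this frame is retained. Here $V_0\subset K$ and $|V_0|\ge c|K|$. By Lemma~\ref{pixel}, $\Pi{\bf 1}_{V_0}$ is supported on a set of volume at most $C|K|$, so Cauchy--Schwarz gives
$$
\langle e_K,e_{V_0}\rangle\ \ge\ \|\Pi{\bf 1}_{V_0}\|/\|\Pi{\bf 1}_K\|\ \ge\ c_3>0 .
$$
In parts 1 and 2 we have $\lam\ra\infty$ and $\lam\ge v-O(1)$. With $c_2=c_3/2$ the frame is therefore retained with probability tending to one. \hfill$\Box$

\subsection*{References}

\begin{description}
\item[] Arias-Castro, E., Cand\`es, E.J., and Durand, A. (2011). Detection of an anomalous cluster in a network. {\sl Ann. Statist.} \textbf{39}, 278--304.
\item[] Arias-Castro, E., Donoho, D.L., and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. {\sl IEEE Trans. Inform. Theory} \textbf{51}, 2402--2425.
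\item[] Brady, M.L. (1998). A fast discrete approximation algorithm for the Radon transform. {\sl SIAM J. Comput.} \textbf{27}, 107--119.
\item[] Bronshtein, E.M. (1976). $\varepsilon$-entropy of convex sets and functions. {\sl Siberian Math. J.} \textbf{17}, 393--398.
\item[] Chan, H.P. and Walther, G. (2013). Detection with the scan and the average likelihood ratio. {\sl Statist. Sinica} \textbf{23}, 409--428. arXiv:1107.4344.
\item[] Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. {\sl Ann. Appl. Probab.} \textbf{28}, 1099--1135.
\item[] Datta, P. and Sen, B. (2021). Optimal inference with a multidimensional multiscale statistic. {\sl Electron. J. Stat.} \textbf{15}, 5203--5244.
\item[] Dudley, R.M. (1974). Metric entropy of some classes of sets with differentiable boundaries. {\sl J. Approx. Theory} \textbf{10}, 227--236.
\item[] Dudley, R.M. (1982). Empirical and Poisson processes on classes of sets or functions too large for central limit theorems. {\sl Z. Wahrsch. Verw. Gebiete} \textbf{61}, 355--368.
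\item[] D\"umbgen, L. and Spokoiny, V.G. (2001). Multiscale testing of qualitative hypotheses. {\sl Ann. Statist.} \textbf{29}, 124--152.
\item[] Gallager, R.G. (1968). {\sl Information Theory and Reliable Communication.} Wiley, New York.
\item[] Gr\"unwald, P., de Heide, R., and Koolen, W. (2024). Safe testing. {\sl J. R. Stat. Soc. B} \textbf{86}, 1091--1128.
\item[] Guo, D., Shamai, S., and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. {\sl IEEE Trans. Inform. Theory} \textbf{51}, 1261--1282.
\item[] Huo, X. and Ni, X. (2009). Detectability of convex-shaped objects in digital images, its fundamental limit and multiscale analysis. {\sl Statist. Sinica} \textbf{19}, 1439--1462.
\item[] Ingster, Yu.I. and Suslina, I.A. (2003). {\sl Nonparametric Goodness-of-Fit Testing Under Gaussian Models.} Springer, New York.
\item[] John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In {\sl Studies and Essays Presented to R. Courant}, 187--204. Interscience, New York.
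\item[] K\"onig, C., Munk, A., and Werner, F. (2020). Multidimensional multiscale scanning in exponential families: limit theory and statistical consequences. {\sl Ann. Statist.} \textbf{48}, 655--678.
\item[] Rivera, C. and Walther, G. (2013). Optimal detection of a jump in the intensity of a Poisson process or in a density with likelihood ratio statistics. {\sl Scand. J. Stat.} \textbf{40}, 752--769.
\item[] Sharpnack, J. and Arias-Castro, E. (2016). Exact asymptotics for the scan statistic and fast alternatives. {\sl Electron. J. Stat.} \textbf{10}, 2641--2684.
\item[] Walther, G. (2010). Optimal and fast detection of spatial clusters with scan statistics. {\sl Ann. Statist.} \textbf{38}, 1010--1033.
\item[] Walther, G. and Perry, A. (2022). Calibrating the scan statistic: finite sample performance versus asymptotics. {\sl J. R. Stat. Soc. B} \textbf{84}, 1608--1639.
\item[] Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. {\sl Ann. Statist.} \textbf{27}, 1564--1599.
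\end{description}

\end{document}
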